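# A Short Proof That Convergent Guessing Implies Occam's Razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Occam's razor holds for a learning architecture when its simpler explanations of the data make the better guesses. Convergent guessing holds when the error of a randomly chosen explanation tends to zero as the data accumulate. Wolpert proved that, for uniform simplicity measures and finitely many outputs, the second property implies the first. This paper proves that implication in a few lines, for all finite output spaces at once. A second short argument gives the quantitative form of the theorem, which is the form needed when the input space is finite. It recovers Wolpert's constant for two outputs and improves his constant for three or more equally spaced outputs. Neither argument involves an optimization or relies on an earlier result.

## Introduction

The subject of this paper is the main theorem of Wolpert [4], which compares three ways of guessing an unknown output. One can draw a guess from the distribution produced by an architecture, take a mode of that distribution, or pick an output uniformly at random. Convergent guessing says that the error of the first way tends to zero. For a uniform simplicity measure, Occam's razor says that the second way beats the third.

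The proof in [4] deals in turn with two outputs, equally spaced outputs, and equally spaced outputs with some removed. It reaches general finite sets by a limit. Its core, which fills two appendices, is a search for the worst distribution. Modes are merged, the output space is enlarged, probability is redistributed, and the result is minimized by calculus. The bound is then inverted, and a second extremal problem is solved in order to average it. No other proof appears to have been published.

The worst distribution does not have to be found. For the limiting statement it is enough that a mode among $N$ outputs has probability at least $1/N$. This observation is familiar from work on majority votes. It underlies the standard factor of two between the risks of the majority vote and of a random voter [1, proposition 10], and the factor $N$ of Morvant, Koço, and Ralaivola [3, proposition 1]. It is borrowed here.

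That observation does not give the theorem at full strength, however. For finite input spaces, [4] specifies how much guessing error can be tolerated. With $N$ outputs spaced $s$ apart, the tolerance grows like $s\sqrt{N/12}$, whereas the factor $N$ yields at most $s/4$. The new step in this paper is a one-line inequality, (2.2), which closes this gap by balancing the errors about their own mean. Within it, each probability is bounded by that of the mode, as is done for misclassification error in [2, lemma 11]. The plan of bounding the error for one question, capping the bound, and then averaging is Wolpert's.

Section 1 sets out the definitions. Section 2 contains the proofs. Section 3, with appendix A, compares the constants with those of [4].

## 1. The two errors

This section recalls the formalism of [4] and expresses both principles in terms of the guessing distribution.

### 1.1 Architectures and convergent guessing

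An *architecture* consists of an input space $X$, an output space $Y\subset\mathbb R$, a collection of *defining sets*, and a method that turns each defining set into a function from $X$ to $Y$. Except in section 2.4, $Y$ is finite, with $N\ge2$ elements.

Fix a *parent function* $f:X\to Y$. A *learning set* $\theta$ consists of $n$ points of the graph of $f$, and a *question* $q$ is an input not occurring in $\theta$. A *restriction* specifies which defining sets are admissible given $\theta$, for instance those that reproduce it. Angle brackets denote the average over $\theta$ and $q$ with $n$ fixed.

For given $\theta$ and $q$, let $p(y)$ be the probability that a random admissible defining set answers $q$ with $y$. (This is $O_{\theta,q}(y)$ in [4].) A *mode* is an output maximizing $p$. Write

$$t=f(q),\qquad e(y)=|y-t|,\qquad g=\sum_{y\in Y}p(y)e(y).$$

The *expected guessing error* is

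$$E_{\text{guessing}}=\langle g\rangle, \tag{1.1}$$

and *convergent guessing* means that $E_{\text{guessing}}\to0$ as $n\to\infty$.

### 1.2 Uniform simplicity measures and Occam's razor

A *simplicity measure* assigns a level $d$ to each defining set, lower levels being simpler. The *Occam error* $E_{\text{Occam}}$ is the mean error of the admissible defining sets on the lowest occupied level, minus that on the highest, averaged over $\theta$ and $q$. Occam's razor *applies* when $E_{\text{Occam}}<0$.

The measure is *uniform* if, for each $\theta$ and $q$, the joint distribution of guess and level is a positive constant on a region $d_{\min}(y)\le d\le d^*$ and is zero elsewhere, with every $y\in Y$ present on the top level $d^*$. Thus a column hangs from the top level for each output $y$, and its size is proportional to $p(y)$. The top level contains all the outputs with equal weight. The lowest level is reached by the longest columns, so it contains the modes with equal weight.

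Let $\mu$ be the mean of $e(z)$ over the modes $z$, and put

$$\varepsilon(u)=\frac1N\sum_{y\in Y}|y-u|\qquad(u\in Y).$$

For every uniform simplicity measure we therefore have

$$E_{\text{Occam}}=\langle\mu-\varepsilon(t)\rangle. \tag{1.2}$$

This is also the formula that [4] adopts as a definition from its equation (3.1) onward.

## 2. From convergent guessing to Occam's razor

This section first proves the limiting form of the theorem and then, independently, the quantitative form. It closes with continuous outputs and the converse.

### 2.1 Any finite number of outputs

Every mode $z$ has $p(z)\ge1/N$, so $g\ge p(z)e(z)\ge e(z)/N$. Hence $\mu\le Ng$, and

$$E_{\text{Occam}}\le N\,E_{\text{guessing}}-\min_{u\in Y}\varepsilon(u). \tag{2.1}$$

The minimum does not depend on $n$, and it is positive because $N\ge2$. Letting $E_{\text{guessing}}$ tend to zero completes the proof of the main theorem.

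**Theorem 1.** *Let $Y$ be finite with at least two elements. If an architecture and restriction exhibit convergent guessing for $f$, then there is an $m$ such that, for every $n>m$, Occam's razor applies for every uniform simplicity measure.*

This contains theorems 1 and 2 of [4] and their extension to arbitrary finite $Y$ in section 3.5 of that paper. The proof is unchanged for vector outputs, or for any metric on $Y$.

### 2.2 An intuitive rationale for a stronger bound

If $X$ has $L<\infty$ elements, then $n<L$ and there is no limit to take. In that case [4] assumes *convergent guessing down to $\Sigma$*: for every $\Delta>\Sigma$ there is an $m<L$ such that $E_{\text{guessing}}<\Delta$ whenever $m<n<L$. The strength of the theorem now depends on how large $\Sigma$ may be.

Picture a lever with a weight $p(y)$ at position $e(y)$ for each output $y$. It balances at $g$. A mode is the heaviest weight, and only the outputs within distance $g$ of the correct answer can counterbalance it. There are few of those, so the mode cannot sit far out.

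### 2.3 Finite input spaces

Let distinct outputs be at least $s>0$ apart; they need not be equally spaced. Choose constants with $0<\varepsilon_-\le\varepsilon(u)\le\varepsilon_+$ for all $u\in Y$, and set $C=\varepsilon_-+\varepsilon_+$. With $x_+=\max(x,0)$, define

$$H(r)=2\sum_{i\ge0}(r-is)_+\qquad(r\ge0).$$

This function increases continuously and strictly from $0$ to $\infty$, so there is a unique $h>0$ with $H(h)=C$.

Fix $\theta$, $q$, and a mode $z$. Since $\sum_y p(y)(g-e(y))=0$ and $p(y)\le p(z)$,

$$p(z)\,\bigl(e(z)-g\bigr)=\sum_{y\ne z}p(y)\bigl(g-e(y)\bigr)\le p(z)\sum_{y\in Y}\bigl(g-e(y)\bigr)_+. \tag{2.2}$$

Cancel $p(z)$. The output $t$ contributes $g$ to the last sum, and the $i$th output on either side of $t$ contributes at most $(g-is)_+$. Therefore

$$e(z)\le H(g). \tag{2.3}$$

If $g\le h$, then $(g-is)_+\le(g/h)(h-is)_+$ for every $i$, so (2.3) gives $e(z)\le Cg/h$. If $g>h$, averaging $|z-t|\le|z-y|+|y-t|$ over $y\in Y$ gives $e(z)-\varepsilon(t)\le\varepsilon(z)\le C-\varepsilon_-$. In both cases

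$$e(z)-\varepsilon(t)\le Cg/h-\varepsilon_-.$$

Averaging over the modes, and then over $\theta$ and $q$, proves the following.

**Theorem 2.** *Let $Y\subset\mathbb R$ be finite with at least two elements. For every architecture, restriction, parent function, uniform simplicity measure, and learning set size,*

$$E_{\text{Occam}}\le\frac Ch\,E_{\text{guessing}}-\varepsilon_-. \tag{2.4}$$

*In particular, Occam's razor applies whenever $E_{\text{guessing}}<T$, where $T=h\varepsilon_-/C$.*

Given convergent guessing down to any $\Sigma<T$, take $\Delta=T$. Occam's razor then applies for all $n$ beyond the corresponding $m$. Theorem 2 also implies theorem 1, so this subsection alone proves both forms of the result.

### 2.4 Continuous outputs and the converse

The two remaining theorems of [4] already have short proofs there, and the argument is repeated for completeness. Now $Y$ may be infinite, provided it carries a uniform distribution and the errors above are defined and finite. Sums become integrals.

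Assume, as those theorems do, that the *mode-average difference* $D_n=\langle\mu-g\rangle$ tends to zero. By (1.1) and (1.2),

$$E_{\text{Occam}}+\langle\varepsilon(t)\rangle=E_{\text{guessing}}+D_n.$$

By the triangle inequality, $\varepsilon(t)$ is at least half the mean distance between two independent uniform outputs, which is a positive constant. Since also $E_{\text{guessing}}\ge0$, both of the following statements can be read off.

**Theorem 3.** *Suppose that $D_n\to0$. Then convergent guessing implies that Occam's razor applies for all large $n$. Conversely, $\limsup_n\,(E_{\text{Occam}}+\langle\varepsilon(t)\rangle)\le0$ implies convergent guessing.*

## 3. Comparison with the original constants

This section checks that theorem 2 is at least as strong as the finite input space statements in [4]. It plays no part in the proofs above.

### 3.1 Two outputs

Let the outputs be $s$ apart. Then we may take $\varepsilon_-=\varepsilon_+=s/2$, so $C=s$ and $h=s/2$. Theorem 2 gives

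$$E_{\text{Occam}}\le2E_{\text{guessing}}-s/2,\qquad T=s/4.$$

These are exactly equation (3.4) of [4] and the tolerance stated after it.

### 3.2 Three or more equally spaced outputs

Let $Y=\{\alpha,\alpha+s,\dots,\alpha+bs\}$ with $b\ge2$. Then

$$\varepsilon(\alpha+js)=s\,\frac{j(j+1)+(b-j)(b-j+1)}{2(b+1)}.$$

This is convex in $j$ and symmetric about $b/2$, so we may take

$$\varepsilon_-=\frac{sb(b+2)}{4(b+1)},\qquad\varepsilon_+=\frac{sb}2.$$

In this notation the constant $E'$ of [4, appendix B] is $\sqrt{sC}-s/2$. With $\lambda=E_{\text{guessing}}/E'$, the bound (3.5) of [4] and the resulting tolerance are

$$E_{\text{Occam}}\le\lambda\varepsilon_++(1-\lambda)\Bigl(\frac s4-\varepsilon_-\Bigr),\qquad T_0=E'\,\frac{b^2+b-1}{3b^2+3b-1}. \tag{3.1}$$

If exactly $k$ terms of $H(r)$ are positive, then

$$sH(r)=ks\,(2r+s-ks)\le(r+s/2)^2.$$

Hence $H(E')\le C$, so $h\ge E'$, and

$$T=h\,\frac{b+2}{3b+4}>\frac{E'}3>T_0.$$

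For three outputs, for example, $T=s/3$ while $T_0\approx0.23s$.

The inequality in (3.1) follows as well. For $\lambda\le1$, theorem 2 gives $E_{\text{Occam}}\le\lambda C-\varepsilon_-$, which is that inequality with the term $s/4$ deleted. For $\lambda>1$ its right-hand side exceeds $\varepsilon_+$, and $E_{\text{Occam}}\le\varepsilon_+$ always holds by the triangle inequality used in section 2.3.

### 3.3 Unequally spaced outputs

For an equally spaced set with some outputs removed, section 3.5 of [4] displays the inequality in (3.1) with $\varepsilon_-=\min\varepsilon$, but with $sb/2$ still in the place of $\varepsilon_+$. Theorem 2 instead uses a true upper bound for $\varepsilon$. Some such change is necessary, since appendix A shows that the displayed estimate can fail. The conclusion drawn from it in [4] is correct and is theorem 1 above.

## 4. Conclusions

Convergent guessing implies Occam's razor because a mode carries at least a fixed share of the probability, so its error must vanish with the mean error. The quantitative form comes from the balance of the errors about their mean. Inequality (2.2) holds separately for every mode, and the probability of the mode cancels from it. This is why the merging of modes, the optimization, and the inversion in the original proof can all be omitted.

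## Appendix A.

This appendix gives the example mentioned in section 3.3.

Take $X$ finite, $Y=\{0,1,\dots,18\}\cup\{119\}$, and $f\equiv9$. A defining set assigns one of 1000 symbols to each input. Of these symbols, 69 decode to the output 119, and 49 decode to each other output. The restriction is reproduction of the learning set. Number the symbols of each output downward from 68, and let the level of a defining set be the number of its symbol at $q$. This simplicity measure is uniform.

For every $\theta$ and $q$, the only mode is 119, and

$$\mu=110,\qquad\varepsilon(9)=\frac{90+110}{20}=10,\qquad g=0.049\cdot90+0.069\cdot110=12.$$

Thus $E_{\text{Occam}}=100$ and $E_{\text{guessing}}=12$. Since 9 is a median of $Y$, we have $\min\varepsilon=10$. With $s=1$ and $sb/2=59.5$ in the place of $\varepsilon_+$, the prescription of [4, appendix B] gives $E'=\sqrt{69.5}-1/2$. The right-hand side of the inequality in (3.1) is then

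$$12\left(\sqrt{69.5}+\tfrac12\right)-9.75<12\cdot9-9.75<100.$$
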